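# Exactly Gaussian estimators for random design regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian linear model, the least squares estimator is normally distributed around the optimum at every sample size. Without a response model this holds only approximately, and in $d$ dimensions the approximation can require more than $d^2$ examples. Dereziński, Warmuth and Hsu showed that one part of the classical theory, unbiasedness, is recovered exactly by adding $d$ points to an i.i.d. sample. We show that the entire distribution can be recovered. For every input distribution with second moment matrix $\Sigma$ and every $k\ge d$, we construct a random design of expected size $k+O(k^{2/3}d^{1/3})$ and an estimator whose law is exactly $\mathcal N(w^*,\Sigma^{-1}/k)$. Here $w^*$ is the optimum linear predictor, and the responses may follow any model with values in $[-1,1]$.

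The leading constant is optimal, even among estimators that are only required to be unbiased with this covariance. More generally, for every input distribution and every target covariance, we determine the number of labels needed for exact normality up to a universal constant, and up to a factor $1+o(1)$ as the covariance is scaled to zero. We also give an efficient algorithm that needs only $\Sigma$ and i.i.d. examples of bounded leverage, extensions to unbounded responses, and an $\Omega(d^2)$ lower bound when $\Sigma$ is unknown.

## 1 Introduction

Let $(x,y)\in\mathbb R^d\times\mathbb R$ have distribution $D$. We assume that the input distribution $D_{\mathcal X}$ is known and that $\Sigma=\mathbb E[xx^\top]$ is finite and invertible. The *response model*, which specifies the law of $y$ at each $x$, is unknown. Querying a point returns an independent label from that law. We wish to estimate

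$$w^*=\operatorname*{argmin}_w L_D(w)=\Sigma^{-1}\mathbb E[xy],\qquad\text{where}\quad L_D(w)=\mathbb E[(x^\top w-y)^2].$$

Unless stated otherwise, the only assumption on the responses is $|y|\le1$. They may be nonlinear in $x$, heteroscedastic, discrete or deterministic.

Our benchmark is the Gaussian linear model. If $y=x^\top w^*+\mathcal N(0,1)$ and a design of $k$ points has second moment matrix $\Sigma$, then least squares has law $\mathcal N(w^*,\Sigma^{-1}/k)$. We ask for the same guarantee with no model, that is, for a design of $N$ points and an estimator $\hat w$ with two properties.

1. Exact normality: $\hat w\sim\mathcal N(w^*,\Sigma^{-1}/k)$ for every response model.
2. Near-optimal sample size: $\mathbb E[N]\le(1+\epsilon)k$ for a small $\epsilon>0$.

The first property contains unbiasedness. It also fixes the law of the excess loss, $L_D(\hat w)-L_D(w^*)\sim\chi^2_d/k$, and gives confidence sets of any shape with exact coverage. The central limit theorem offers these only in the limit, and for a sum of $k$ vectors in $d$ dimensions it can fail unless $k\gg d^2$ (Portnoy, 1986).

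The difficulty is already visible in one dimension. Let $x=1$ and $y\in\{-1,1\}$, so that $w^*$ is the mean of a coin. If an estimator uses a bounded number of labels, then $\Pr(\hat w\le0)$ is a polynomial in $w^*$. The Gaussian probability $\Phi(-\sqrt k\,w^*)$ is not a polynomial, so the sample size must be random.

Dereziński, Warmuth and Hsu (2022) showed that a suitable random design removes the bias of least squares completely, whatever the response model. We show that a random design can remove every other deviation from normality too, at a vanishing relative cost.

### 1.1 Our contributions

**Contribution 1: *Gaussian estimator for random design regression.*** For every input distribution and every $k\ge d$, we achieve (Corollary 3.3)

$$\hat w\sim\mathcal N(w^*,\Sigma^{-1}/k)\qquad\text{with}\qquad \mathbb E[N]\le k+18\,k^{2/3}d^{1/3}.$$

The bound has no logarithmic factors and no condition number. The whole design is drawn before any label is seen.

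To see the idea, return to the coin. If $N$ is Poisson with mean $\Lambda$, then

$$\mathbb E\prod_{j=1}^N\big(1+y_j\zeta+\zeta^2/3\big)=\exp\big(\Lambda w^*\zeta+\Lambda\zeta^2/3\big).$$

The right side is the moment generating function of a Gaussian whose variance does not depend on $w^*$. The factors on the left are not moment generating functions. However, each can be realized by a random variable if it borrows a little variance from a shared reserve of Gaussian noise (Lemma 2.1). The constant $1/3$ makes this almost free. It remains to ensure that the reserve is never exhausted in any direction, which we do by sampling faster in directions where it runs low.

**Contribution 2: *Correcting the distribution of i.i.d. sampling.*** For a parameter $b\ge4$, our design consists of an i.i.d. sample from $D_{\mathcal X}$ of expected size $(1+8/b)k$, augmented by at most $b^2d$ further points in expectation. For labels in $\{-1,1\}$ the estimator is

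$$\boxed{\ \hat w=\Sigma^{-1}\sum_{j=1}^N\frac{U_j\,y_j\,x_j}{r_j}\ +\ \text{Gaussian noise whose covariance depends on the design}\ }$$

where $r_j$ is the rate at which $x_j$ was sampled. Each multiplier $U_j$ equals $1$ except with probability $2/b^2$. For large $b$ this is an importance-weighted average in which a small fraction of the terms has been perturbed.

**Contribution 3: *Optimal sample size for every input distribution.*** Let $V\succ0$ be any target covariance. Put $z=V^{-1/2}\Sigma^{-1}x$ and define

$$\Gamma=\inf\Big\{\mathbb E[r(x)]\ :\ r>0,\ \ \mathbb E\big[zz^\top/r(x)\big]\preceq I\Big\},\qquad M=\mathbb E\|z\|. \tag{1.1}$$

Let $N^*$ be the infimum of the worst-case expected number of labels over all procedures with output law $\mathcal N(w^*,V)$, including those that adapt to the labels. We prove (Corollary 3.4 and Theorem 4.1)

$$\max\big\{\Gamma,\ \sqrt{2/\pi}\,M\big\}\ \le\ N^*\ \le\ \Gamma+7\sqrt{\Gamma M}+6M .$$

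The lower bound $\Gamma$ holds for all unbiased estimators with covariance at most $V$. So when $M=o(\Gamma)$, exact normality costs asymptotically no more than unbiasedness.

**Contribution 4: *Algorithms and unbounded responses.*** Suppose that only $\Sigma$ is known and that $x^\top\Sigma^{-1}x\le K$. Then $(1+o(1))k$ i.i.d. examples suffice when $k\gg K\log(2d)$, and the running time is of the same order as that of least squares (Theorem 5.1). If only the residuals from some linear function are bounded, $O(k+d^3\log(2d))$ labels suffice (Theorem 5.3). If we only know that $\mathbb E[y^2]\le1$, exact normality is still possible with finitely many labels (Theorem 5.4), but their expected number must be infinite (Theorem 4.2).

Our guarantee scales with the range of the responses, whereas the loss bound of Dereziński et al. (2022) scales with $L_D(w^*)$. Theorem 4.2 shows that exact normality forces this difference.

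### 1.2 Applications of our results

**Inference without a response model.** Let $\tilde X$ be any matrix with $\tilde X^\top\tilde X\preceq k\Sigma$. Adding independent noise with law $\mathcal N(0,I-\tilde X\Sigma^{-1}\tilde X^\top/k)$ to $\tilde X\hat w$ gives a vector

$$\tilde y\sim\mathcal N(\tilde Xw^*,I).$$

A misspecified problem is thus converted into a Gaussian linear model with the same optimum. Any finite-sample result for that model, such as one on shrinkage, multiple testing or inference after selection, applies with no error term. These statements average over the design and are not conditional on $N$.

**Model averaging.** The average of $m$ independent copies of $\hat w$ has law $\mathcal N(w^*,\Sigma^{-1}/(mk))$, so its excess loss is distributed as $\chi^2_d/(mk)$. With $k=d$, each machine uses $O(d)$ labels on average and the aggregate has exact confidence sets for every $m$.

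**Generalized linear models.** Let $y\in\{0,1\}$, let $s$ be the logistic function, and let $\beta^*$ minimize the expected logistic loss. Then $\mathbb E[x\,s(x^\top\beta^*)]=\Sigma w^*$. Hence the statistic

$$k\,\big\|\Sigma^{1/2}\hat w-\Sigma^{-1/2}\mathbb E[x\,s(x^\top\beta)]\big\|^2$$

has law $\chi_d^2$ at $\beta=\beta^*$. Inverting it gives exact confidence sets for misspecified logistic regression.

### 1.3 Related work

Unbiased least squares estimators were obtained from volume sampling by Dereziński and Warmuth (2018), and for arbitrary input distributions by Dereziński et al. (2022). The latter paper reaches loss $(1+\epsilon)L_D(w^*)$ with $O(d\log d+d/\epsilon)$ labels. Chen and Price (2019) use $O(d/\epsilon)$ labels with a biased estimator, and Niu et al. (2026) study bias correction for subsampled least squares. These works control moments or tails of the estimator. Ma et al. (2020) prove asymptotic normality of sampling estimators, and Dereziński (2023) shows that sparse sketches are close to sub-Gaussian designs.

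Converting a statistical experiment into a Gaussian one is the subject of asymptotic equivalence theory (Brown and Low, 1996; Nussbaum, 1996; Carter, 2002), where the conversion is approximate. Stein (1945) used a random sample size to obtain exact confidence intervals of prescribed length, but from Gaussian data. Bahadur and Savage (1956) showed that inference on a mean requires some restriction on the tails.

Exact simulation from samples of an unknown law is studied under the name of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). Products over a Poisson sample are a standard tool for exact simulation (e.g., Beskos et al., 2006). The closest high-dimensional result we know is by Chen, Chewi, Daskalakis and Rakhlin (2026), who use such products to sample from log-concave distributions with stochastic gradients. Their cost depends on the squared norm of the gradient noise. For our problem, with $x^\top\Sigma^{-1}x=O(d)$, their bound gives an approximate sample from $\tilde O(kd)$ labels.

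Our control of the noise reserve adapts the barrier method of Batson, Spielman and Srivastava (2012), in the randomized forms of Lee and Sun (2015) and Cohen, Musco and Pachocki (2016). The lower bound $\Gamma$ is a version of the sequential information inequality of Wolfowitz (1947). The contamination argument in Theorem 4.2(b) is close to Proposition 4.1 of Chen et al. (2026).

### Outline

Section 2 defines the sampling scheme and proves that its output is Gaussian whenever the reserve stays positive semidefinite. Section 3 chooses the sampling rate and bounds the sample size. Section 4 contains the lower bounds. Section 5 gives the i.i.d. algorithm and treats unbounded responses. Section 6 lists open problems.

## 2 Compensated sampling

**Notation.** We work with a slightly more general problem. The inputs lie in any probability space, and $z=z(x)\in\mathbb R^d$ is a known function with $0<M=\mathbb E\|z\|<\infty$. The goal is to output

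$$g\sim\mathcal N(\theta,I),\qquad\text{where}\quad\theta=\mathbb E[zy].$$

Regression with target covariance $V$ is the case $z=V^{-1/2}\Sigma^{-1}x$ and $\hat w=V^{1/2}g$. We write $\mathbb E_x$ for expectation over a fresh $x\sim D_{\mathcal X}$ with everything else fixed. The density of $\mathcal N(0,b)$ is $\varphi_b$, and $\xi$ denotes an independent standard Gaussian vector.

The construction rests on a scalar identity. In it, $U$ multiplies a label and $c$ is the variance borrowed from the reserve.

**Lemma 2.1.** *For every $b\ge4$ there is a random pair $(U,c)$ such that $(U,c)=(1,\tfrac13)$ with probability $1-2/b^2$, $c=b$ otherwise, and*

$$\mathbb E\big[e^{U\zeta-c\zeta^2/2}\big]=1+\zeta+\zeta^2/3\qquad\text{for all }\zeta\in\mathbb C. \tag{2.1}$$

*In particular, $\mathbb E[c\,(1+c/b)]\le\frac13+\frac5b$.*

**Proof.** Let $p=2/b^2$ and

$$f(v)=\varphi_b(v)\Big(1+\frac vb+\frac13\Big(\frac{v^2}{b^2}-\frac1b\Big)\Big).$$

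Gaussian integration gives $\int e^{v\zeta}f(v)\,dv=e^{b\zeta^2/2}(1+\zeta+\zeta^2/3)$. We claim that

$$f(v)\ge(1-p)\,\varphi_{b-1/3}(v-1)\qquad\text{for all }v. \tag{2.2}$$

Put $\varepsilon=1/(3b)\le1/12$, $u=v/b$ and $Q(u)=1-\varepsilon+u+u^2/3$. Then $Q\ge\frac14-\varepsilon\ge\frac16$, and the logarithm of $f(v)/\varphi_{b-1/3}(v-1)$ equals

$$F(u)=\log Q(u)+\tfrac12\log(1-\varepsilon)-\frac{u-u^2/6-3\varepsilon/2}{1-\varepsilon}.$$

Direct calculation gives

$$F(0)=\tfrac32\Big(\log(1-\varepsilon)+\frac{\varepsilon}{1-\varepsilon}\Big)\ge0,\qquad F'(u)=\frac{u^3/9-\varepsilon u}{(1-\varepsilon)Q(u)}.$$

So $F$ attains its minimum at one of the points $\pm3\sqrt\varepsilon$. Since $(1-\varepsilon)Q\ge11/72$,

$$\min F\ \ge\ -\frac{72}{11}\int_0^{3\sqrt\varepsilon}\Big(\varepsilon u-\frac{u^3}9\Big)du\ =\ -\frac{18}{11b^2}\ \ge\ -p .$$

As $e^{-p}\ge1-p$, this proves (2.2).

The difference of the two sides of (2.2) is therefore $p$ times a probability density. With probability $p$, draw $U$ from that density and set $c=b$. Otherwise set $(U,c)=(1,\frac13)$. The left side of (2.1) is then

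$$(1-p)e^{\zeta-\zeta^2/6}+e^{-b\zeta^2/2}\Big(e^{b\zeta^2/2}\big(1+\zeta+\zeta^2/3\big)-(1-p)e^{\zeta+(b-1/3)\zeta^2/2}\Big),$$

which equals $1+\zeta+\zeta^2/3$. Finally, $\mathbb E[c(1+c/b)]\le\frac13+\frac1{9b}+\frac4b$. ∎

We index the design by an auxiliary time $t\in[0,1]$.

**Definition 2.2.** A *rate* is a measurable rule that assigns a positive function $r_t(x)$ to each time $t$ and history $(t_j,x_j,c_j)_{t_j<t}$. *Compensated sampling* generates points $x_j$ at times $t_1<t_2<\cdots$ with intensity $r_t(x)\,D_{\mathcal X}(dx)\,dt$. For each point it does the following.

1. Draw an independent pair $(U_j,c_j)$ from Lemma 2.1.
2. Query the label $y_j$ and draw $\sigma_j\in\{-1,1\}$ with mean $y_j$.
3. Set $a_j=z(x_j)/r_{t_j}(x_j)$.

The running sum, the borrowed covariance and the *reserve* are

$$h_t=\sum_{t_j\le t}\sigma_jU_ja_j,\qquad S_t=\sum_{t_j\le t}c_ja_ja_j^\top,\qquad R_t=I-S_t-\frac23\int_0^t\mathbb E_x\Big[\frac{zz^\top}{r_s(x)}\Big]ds .$$

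We let $N$ be the number of points, and put $t_n=\infty$ if $N<n$. For each $n$ we require $\mathbb E_x[r_t]$ and $\mathbb E_x[\|z\|^2/r_t]$ to be bounded by a constant for $t\le t_n\wedge1$. Neither the points nor the reserve depend on the labels.

### 2.1 Basic properties

The reserve decreases in the positive semidefinite order. So $R_T\succeq0$ implies $R_t\succeq0$ for all $t\le T$.

Let $Y_t$ be an adapted process that is absolutely continuous between arrivals. Its *drift* is

$$\mathcal DY_t=Y_t'+\mathbb E_x\big[r_t(x)\,\Delta_t(x)\big],$$

where $\Delta_t(x)$ is the expected jump of $Y$ if the point $x$ arrives at time $t$. The compensation formula for marked point processes (Brémaud, 1981, Chapter VIII) gives

$$\mathbb E[Y_\tau]=Y_0+\mathbb E\int_0^\tau\mathcal DY_t\,dt \tag{2.3}$$

for every stopping time $\tau\le t_n\wedge1$ up to which $Y$ and $Y'$ are bounded.

### 2.2 Gaussian estimator for random design regression

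**Theorem 2.3.** *Let $T\le1$ be a stopping time such that, almost surely, finitely many points arrive by time $T$ and $R_T\succeq0$. Then for every response model with values in $[-1,1]$,*

$$h_T+(1-T)\theta+R_T^{1/2}\xi\ \sim\ \mathcal N(\theta,I).$$

*In particular, if the hypothesis holds for $T=1$, then $g=h_1+R_1^{1/2}\xi\sim\mathcal N(\theta,I)$.*

**Proof.** Fix $\omega\in\mathbb R^d$ and let

$$Y_t=\exp\Big(i\,\omega^\top(h_t-t\theta)-\tfrac12\,\omega^\top R_t\,\omega\Big).$$

For $t\le T$ we have $|Y_t|\le1$. Between arrivals,

$$Y_t'=Y_t\Big(-i\,\omega^\top\theta+\tfrac13\,\mathbb E_x\big[(\omega^\top z)^2/r_t\big]\Big).$$

An arrival at $x$ multiplies $Y$ by $e^{U\zeta-c\zeta^2/2}$, where $\zeta=i\sigma\,\omega^\top z/r_t(x)$. By (2.1), together with $\sigma^2=1$ and $\mathbb E[\sigma\mid x]=\mathbb E[y\mid x]$,

$$\Delta_t(x)=Y_{t-}\Big(i\,\mathbb E[y\mid x]\,\frac{\omega^\top z}{r_t(x)}-\frac{(\omega^\top z)^2}{3\,r_t(x)^2}\Big).$$

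Multiplying by $r_t(x)$ and averaging over $x$ gives exactly $-Y_t'$. So the drift vanishes, and (2.3) yields $\mathbb E[Y_{T\wedge t_n}]=e^{-\|\omega\|^2/2}$.

Almost surely $t_n>T$ for large $n$. By bounded convergence, $\mathbb E[Y_T]=e^{-\|\omega\|^2/2}$. The left side is the characteristic function of $h_T-T\theta+R_T^{1/2}\xi$, so this vector is standard Gaussian. ∎

**Remark 2.4.** Unbiasedness can be kept when the bound $|y|\le1$ fails. Run the procedure on the labels $\bar y_j$ clipped to $[-1,1]$, and add $\sum_j(y_j-\bar y_j)a_j$ to $g$. By the compensation formula, this sum has mean $\mathbb E[z(y-\bar y)]$ whenever $\mathbb E\|zy\|<\infty$. The result is unbiased for all such response models and Gaussian for those with $|y|\le1$.

## 3 Sample size bound for a Gaussian estimator

With a constant rate, the reserve is exhausted with positive probability. We therefore let the rate react to the reserve. The main result of the paper is that this reaction is cheap.

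**Theorem 3.1.** *Let $b\ge4$, and let $r(x)>0$ be integrable with $\mathbb E[zz^\top/r]\preceq I$. There is a rate $r_t\ge(1+8/b)\,r$ for which $R_1\succ0$ almost surely and*

$$\mathbb E[N]\ \le\ \Big(1+\frac8b\Big)\mathbb E[r]+\min\big\{\sqrt2\,bM,\ b^2d\big\}.$$

*For every response model with values in $[-1,1]$, the output $g=h_1+R_1^{1/2}\xi$ has law $\mathcal N(\theta,I)$.*

The proof compares the borrowed covariance with a moving barrier. Define

$$\rho=\frac b{b+8},\qquad\gamma=\Big(\frac13+\frac5b\Big)\rho,\qquad G_t=\Big(\frac1b+\gamma t\Big)I-S_t .$$

For $b\ge4$ we have

$$\frac23\rho+\gamma=\frac{b+5}{b+8}\le1-\frac1b. \tag{3.1}$$

**Lemma 3.2.** *Suppose that whenever $G_{t-}\succ0$, the rate satisfies*

$$\text{(i)}\ \ \mathbb E_x\big[zz^\top/r_t\big]\preceq\rho I,\qquad\qquad\text{(ii)}\ \ r_t(x)^2\ge2b\,z^\top G_{t-}^{-1}z\ \text{ for almost every }x.$$

*Then for all $n$ and $t\in[0,1]$,*

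$$R_{t\wedge t_n}\succeq G_{t\wedge t_n}\succeq\frac{2^{-n}}b\,I\qquad\text{and}\qquad\mathbb E\big[G_{t\wedge t_n}^{-1}\big]\preceq bI .$$

**Proof.** Write $G=G_{t-}$ and $a=z/r_t(x)$. By (ii),

$$c\,a^\top G^{-1}a\le\frac c{2b}\le\frac12 .$$

So $G-caa^\top\succeq G/2$. Since $G_0=I/b$ and $G_t$ increases between arrivals, the lower bound on $G_{t\wedge t_n}$ follows by induction. By (i) and (3.1),

$$R_t-G_t\succeq\Big(1-\frac1b-t\Big(\frac23\rho+\gamma\Big)\Big)I\succeq0 .$$

We next bound the drift of $G_t^{-1}$. Between arrivals its derivative is $-\gamma G^{-2}$. At an arrival, the Sherman–Morrison formula and the inequality $(1-u)^{-1}\le1+2u$ for $0\le u\le\frac12$ give

$$(G-caa^\top)^{-1}-G^{-1}=\frac{c\,G^{-1}aa^\top G^{-1}}{1-c\,a^\top G^{-1}a}\ \preceq\ c\Big(1+\frac cb\Big)G^{-1}aa^\top G^{-1}.$$

By Lemma 2.1 and (i),

$$\mathcal D\big(G_t^{-1}\big)\ \preceq\ -\gamma G^{-2}+\Big(\frac13+\frac5b\Big)G^{-1}\,\mathbb E_x\Big[\frac{zz^\top}{r_t}\Big]G^{-1}\ \preceq\ 0 .$$

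The process $G_t^{-1}$ and its derivative are bounded up to $t_n$. So (2.3) gives $\mathbb E[G_{t\wedge t_n}^{-1}]\preceq G_0^{-1}=bI$. ∎

**Proof of Theorem 3.1.** Use the rate

$$r_t(x)=\sqrt{\,r(x)^2/\rho^2+2b\,z^\top G_{t-}^{-1}z\,}. \tag{3.2}$$

It satisfies (i) and (ii). By the lower bound on $G$ in Lemma 3.2, it also meets the boundedness requirement of Definition 2.2. Apply (2.3) to the number of arrivals, then Jensen's inequality and Lemma 3.2:

$$\begin{aligned}
\mathbb E[\min(N,n)]&=\int_0^1\mathbb E\big[\mathbf 1_{\{t<t_n\}}\,\mathbb E_x[r_t]\big]\,dt\\
&\le\int_0^1\mathbb E_x\sqrt{r^2/\rho^2+2b\,z^\top\mathbb E\big[G_{t\wedge t_n}^{-1}\big]z}\ dt\\
&\le\mathbb E_x\sqrt{r^2/\rho^2+2b^2\|z\|^2}.
\end{aligned}$$

By monotone convergence the same bound holds for $\mathbb E[N]$.

The last square root is at most $r/\rho+\sqrt2\,b\|z\|$. It is also at most $r/\rho+b^2\|z\|^2/r$, and $\mathbb E[\|z\|^2/r]\le\operatorname{tr}(I)=d$. This proves the bound on $\mathbb E[N]$.

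In particular $N<\infty$ almost surely, so Lemma 3.2 gives $R_1\succ0$. Theorem 2.3 with $T=1$ completes the proof. ∎

**Corollary 3.3.** *For every input distribution and every $k\ge d$, there is a design with $\mathbb E[N]\le k+18k^{2/3}d^{1/3}$ and an estimator with law $\mathcal N(w^*,\Sigma^{-1}/k)$ for every response model with values in $[-1,1]$.*

**Proof.** Here $z=\sqrt k\,\Sigma^{-1/2}x$, so $r\equiv k$ is admissible. Theorem 3.1 gives $\mathbb E[N]\le k+8k/b+b^2d$. Take $b=4(k/d)^{1/3}$. ∎

For $r\equiv k$, the rate (3.2) is the constant $k/\rho$ plus a nonnegative term. The constant part generates an i.i.d. sample from $D_{\mathcal X}$ of Poisson size. The other part generates at most $b^2d$ points in expectation. This is the decomposition stated in Contribution 2.

**Corollary 3.4.** $N^*\le\Gamma+7\sqrt{\Gamma M}+6M$.

**Proof.** The infimum $\Gamma$ is finite, because $r=M\|z\|+1$ is admissible in (1.1). Apply Theorem 3.1 with $b=4+2\sqrt{\Gamma/M}$ and let $\mathbb E[r]$ tend to $\Gamma$. ∎

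## 4 Lower bounds

In this section a procedure may be randomized, may choose each query from the earlier labels, and may stop at any almost surely finite time.

**Theorem 4.1.** *Let $\mathbb E_0$ denote expectation when all labels are independent fair signs.*

*(a) If $\mathbb E[g]=\theta$ and $\operatorname{Cov}(g)\preceq I$ for every response model with values in $\{-1,1\}$, then $\mathbb E_0[N]\ge\Gamma$.*

*(b) If $g\sim\mathcal N(\theta,I)$ for every such model, then also $\mathbb E_0[N]\ge\sqrt{2/\pi}\,M$.*

**Proof.** Assume $\mathbb E_0[N]<\infty$, and let $\nu(A)$ be the expected number of queries in $A$ under fair signs. For bounded $\psi$ and small $\varepsilon$, let $P_\varepsilon$ be the law of the transcript when $\mathbb E[y\mid x]=\varepsilon\psi(x)$.

(a) Put $J=\int\psi^2d\nu$. The log-likelihood ratio of $P_\varepsilon$ to $P_0$ is

$$\ell=\sum_{j\le N}\log\big(1+\varepsilon y_j\psi(x_j)\big).$$

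By Wald's identities, $-\mathbb E_0[\ell]=\varepsilon^2J/2+O(\varepsilon^4)$, and the almost sure limit $\sum_jy_j\psi(x_j)$ of $\ell/\varepsilon$ has second moment $J$. The squared Hellinger distance is

$$H^2=\int\big(\sqrt{dP_\varepsilon}-\sqrt{dP_0}\big)^2=-\mathbb E_0[\ell]-2\,\mathbb E_0\big[e^{\ell/2}-1-\ell/2\big].$$

The last integrand is nonnegative, so Fatou's lemma gives $\limsup_{\varepsilon\to0}H^2/\varepsilon^2\le J/2-J/4=J/4$.

Fix a unit vector $u$. The means of $u^\top g$ under the two laws differ by $\Delta=\varepsilon\,\mathbb E[\psi\,u^\top z]$, and both variances are at most $1$. If $m$ is the midpoint of the means, then Cauchy–Schwarz gives

$$\Delta^2\le H^2\int(u^\top g-m)^2\big(\sqrt{dP_\varepsilon}+\sqrt{dP_0}\big)^2\le H^2(4+\Delta^2).$$

Letting $\varepsilon\to0$, we obtain

$$\big(\mathbb E[\psi\,u^\top z]\big)^2\le\int\psi^2d\nu. \tag{4.1}$$

Fix $\delta>0$, and let $r$ be $\delta$ plus the density of the part of $\nu$ that is absolutely continuous with respect to $D_{\mathcal X}$. Take $\psi=(u^\top z/r)\mathbf 1_{\{\|z\|\le n\}}$, set to zero on a null set carrying the singular part of $\nu$. With $B_n=\mathbb E[(u^\top z)^2\mathbf 1_{\{\|z\|\le n\}}/r]$, inequality (4.1) implies $B_n^2\le B_n$. Letting $n\to\infty$ shows that $\mathbb E[zz^\top/r]\preceq I$. Hence $\Gamma\le\mathbb E[r]\le\mathbb E_0[N]+\delta$.

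(b) Take $\psi=\mathbf 1_A$. The two runs can be coupled so that each query in $A$ separates them with probability $\varepsilon/2$. So their outputs are within total variation distance $\varepsilon\nu(A)/2$.

The output laws are $\mathcal N(0,I)$ and $\mathcal N(\varepsilon\mathbb E[z\mathbf 1_A],I)$, whose distance is $(1+o(1))\,\varepsilon\|\mathbb E[z\mathbf 1_A]\|/\sqrt{2\pi}$. Therefore

$$\nu(A)\ge\sqrt{2/\pi}\,\big\|\mathbb E[z\mathbf 1_A]\big\|.$$

Sum this over a finite partition of the inputs. Approximating $z$ by simple functions shows that the supremum of $\sum_A\|\mathbb E[z\mathbf 1_A]\|$ over partitions is $M$. ∎

Suppose that $V=\Sigma^{-1}/k$ and that the features include an intercept. Then $u^\top z\equiv\sqrt k$ for some unit vector $u$. Every admissible $r$ has $\mathbb E[k/r]\le1$, and so $\mathbb E[r]\ge k$. Thus $\Gamma=k$, and the leading constant in Corollary 3.3 is optimal for every such input distribution.

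The next result explains why the sample size is random and why the guarantee depends on the range of the responses.

**Theorem 4.2.** *Suppose that the features include an intercept, and that a procedure outputs $\mathcal N(w^*,\Sigma^{-1}/k)$ for every response model with values in $[-1,1]$.*

*(a) Its number of labels is not bounded by a constant.*

*(b) If it is also exact for all response models with $\mathbb E[y^2]\le1$, then $\mathbb E[N]=\infty$ when $y\equiv0$.*

*(c) In any case $\mathbb E[N]\ge k/6$ when $y\equiv0$, although $L_D(w^*)=0$.*

**Proof.** We use labels that are independent of $x$ and have mean $\mu$. Then $x^\top w^*\equiv\mu$. For the unit vector $u$ above, $u^\top g$ has law $\mathcal N(\sqrt k\mu,1)$.

(a) For labels in $\{-1,1\}$ and bounded $N$, the probability $\Pr(u^\top g\le0)=\Phi(-\sqrt k\mu)$ would be a polynomial in $\mu$.

(b) Compare $y\equiv0$ with labels that equal $B$ with probability $\varepsilon\le B^{-2}$ and are zero otherwise. Coupling as in Theorem 4.1(b) and letting $\varepsilon\to0$ gives $\mathbb E[N]\ge B\sqrt{k/(2\pi)}$. This holds for every $B$.

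(c) Compare $y\equiv0$ with fair labels in $\{0,1\}$. The relative entropy of the first transcript with respect to the second is $\mathbb E[N]\log2$. That of $u^\top g$ is $k/8$. By data processing, $\mathbb E[N]\ge k/(8\log2)\ge k/6$. ∎

Finally, some exact knowledge of the inputs is needed. For the distribution below, Theorem 5.1 uses $O(k+d\log(2d))$ i.i.d. examples when $\Sigma$ is known.

**Theorem 4.3.** *Let $D_0$ be uniform on $\{-1,1\}^d\times\{-1,1\}$. Suppose that a procedure sees only i.i.d. examples and outputs $\mathcal N(w_D^*,\Sigma_D^{-1}/k)$ for every distribution $D$ on this set in a neighborhood of $D_0$. Then under $D_0$,*

$$\mathbb E[N]\ge\sqrt{2/\pi}\;d\sqrt k+d(d-1)/\pi .$$

**Proof.** Let $g=\sqrt k\,\hat w$. For $v\in\{-1,1\}^d$, let $O_v$ be the event that $g$ has sign pattern $v$, and let $D_\varepsilon=(1-\varepsilon)D_0+\varepsilon\delta_{(v,-1)}$. Counting only the runs in which every example comes from $D_0$ gives

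$$P_\varepsilon(O_v)\ge\mathbb E_0\big[(1-\varepsilon)^N\mathbf 1_{O_v}\big]\ge P_0(O_v)-\varepsilon\,\mathbb E_0[N\mathbf 1_{O_v}].$$

We have $\Sigma_\varepsilon=I+\varepsilon(vv^\top-I)$ and $w^*_\varepsilon=-\varepsilon v+O(\varepsilon^2)$. So the derivative at $\varepsilon=0$ of the log-density of $g$ is

$$-\sqrt k\,v^\top g-\tfrac12\big((v^\top g)^2-\|g\|^2\big).$$

On $O_v$ we have $v^\top g=\|g\|_1$. Letting $\varepsilon\to0$ and summing over $v$,

$$\mathbb E_0[N]\ge\mathbb E_0\Big[\sqrt k\,\|g\|_1+\tfrac12\big(\|g\|_1^2-\|g\|^2\big)\Big].$$

Since $g\sim\mathcal N(0,I)$ under $D_0$, this is the stated bound. ∎

## 5 Algorithms

The rate (3.2) requires integration over $D_{\mathcal X}$. We first show that a rate independent of $x$ avoids this, at the price of a logarithm. We then treat unbounded responses. Running times count exact real operations. Drawing a scalar uniform, exponential or Gaussian variable costs $O(1)$, and a $d\times d$ eigendecomposition costs $O(d^3)$.

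### 5.1 Distributions with bounded support

**Theorem 5.1.** *Suppose that $\Omega=\mathbb E[zz^\top]\preceq kI$ is known and that $\|z\|^2\le kK$ almost surely. For $b\ge4$ let*

$$\Lambda=\max\big\{(1+8/b)\,k,\ \ 8b^2K\log(bd)\big\}.$$

*There is an algorithm that outputs $g\sim\mathcal N(\theta,I)$ from i.i.d. pairs $(z,y)$ with $|y|\le1$. It uses at most $(1+1/b)\Lambda$ examples and $O(\Lambda d^2+d^3)$ operations in expectation.*

For regression, $z=\sqrt k\,\Sigma^{-1/2}x$, $\Omega=kI$, and $K$ is a bound on $x^\top\Sigma^{-1}x$. If $K\log(2d)=o(k)$, then letting $b$ grow slowly gives $(1+o(1))k$ examples.

**Proof.** *The algorithm.* Run compensated sampling with $r_t\equiv\Lambda$. The points are i.i.d. and $R_t=I-S_t-\frac{2t}{3\Lambda}\Omega$. Let

$$T=1\wedge\inf\{t:\lambda_{\min}(R_t)<1/(2b)\}.$$

Since $\|a_j\|^2\le K/\Lambda$, each jump of $R$ has norm at most $bK/\Lambda\le1/(4b)$. Hence $R_T\succeq I/(4b)$.

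If $T=1$, return $h_1+R_1^{1/2}\xi$. Otherwise use fresh examples to generate $g'\sim\mathcal N\big(2\sqrt b\,(1-T)\theta,\,I\big)$, as described next, and return

$$h_T+\frac{g'}{2\sqrt b}+\Big(R_T-\frac I{4b}\Big)^{1/2}\xi .$$

In both cases the output has conditional law $\mathcal N(h_T+(1-T)\theta,R_T)$ given the history up to $T$. By Theorem 2.3 its law is $\mathcal N(\theta,I)$.

*The second phase.* Start a new run with $z'=2\sqrt b\,(1-T)z$ and with parameter $4$ in place of $b$. Put $k'=4bk$ and use the rate

$$r_t\equiv\max\Big\{3k',\ \sqrt{8k'K/\lambda_{\min}(G_{t-})}\Big\}.$$

It does not depend on $x$, and it satisfies both conditions of Lemma 3.2. That lemma gives $\mathbb E[\operatorname{tr}G^{-1}_{t\wedge t_n}]\le4d$. As in the proof of Theorem 3.1, the expected number of examples is at most

$$3k'+\sqrt{32k'Kd}\ \le\ (12b+2\sqrt d)\Lambda\ \le\ 13b\sqrt d\,\Lambda,$$

and Theorem 2.3 shows that $g'$ has the required law.

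*The second phase is rare.* Continue the first run to time $1$. If $\lambda_{\max}(S_1)\le\gamma+1/(2b)$, then (3.1) gives $R_1\succeq I/(2b)$, and so $T=1$.

Let $\alpha=\Lambda/(bK)$ and $J=caa^\top$. Then $\alpha\|J\|\le c/b\le1$, so $e^{\alpha J}\preceq I+\alpha c(1+c/b)aa^\top$. By Lemma 2.1, $\mathbb E[e^{\alpha J}]\preceq(1+\alpha\gamma/\Lambda)I$. Following Ahlswede and Winter (2002), apply the Golden–Thompson inequality once per point and then average over the Poisson number of points. This gives $\mathbb E[\operatorname{tr}e^{\alpha S_1}]\le de^{\alpha\gamma}$. By Markov's inequality,

$$\Pr(T<1)\le d\,e^{-\alpha/(2b)}\le b^{-4}d^{-3}.$$

So the second phase contributes at most $\Lambda/(bd^2)$ examples in expectation.

*Running time.* To draw $(U,c)$, sample $v$ from the density $f$ of Lemma 2.1 by rejection from $\mathcal N(0,2b)$. Return $(1,\frac13)$ with probability $(1-p)e^{-F(v/b)}$, and $(v,b)$ otherwise. This takes $O(1)$ expected operations.

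Since $R_t$ decreases, we can draw the whole first run at once and test only $R_1$. This takes $O(\Lambda d^2+d^3)$ expected operations. If the test fails, locating $T$ and running the second phase cost $O(d^3)$ per point. Here $\lambda_{\min}(G_t)$ is affine between arrivals, so the waiting times and the integral in $R_t$ have closed forms. By the bounds above and Cauchy–Schwarz, this case adds $O(\Lambda d^2)$ expected operations. ∎

### 5.2 Sampling from finite datasets

Let $l_x=x^\top\Sigma^{-1}x$ and $q(x)=(1+l_x/d)/2$. The measure $q\,D_{\mathcal X}$ is an even mixture of $D_{\mathcal X}$ and leverage score sampling. Under this measure, $z=\sqrt k\,\Sigma^{-1/2}x/q(x)$ satisfies

$$\mathbb E[zy]=\sqrt k\,\Sigma^{1/2}w^*,\qquad\Omega\preceq2kI,\qquad\|z\|^2\le kd .$$

By Theorem 5.1, $O(k+d\log(2d))$ i.i.d. draws from the mixture suffice in expectation, for any input distribution. If $D_{\mathcal X}$ is uniform over $n$ vectors, then $\Sigma$, the leverage scores and $\Omega$ can be computed once in $O(nd^2)$ time. Each further Gaussian estimator costs $O(kd^2+d^3\log(2d))$ expected operations.

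### 5.3 Unbounded responses

We use the linear Bernoulli factory of Huber (2016). Given $C\ge1$ and a coin of unknown probability $p\le1/(2C)$, it flips a coin of probability exactly $Cp$ using $O(C)$ expected flips. We also need a consequence of Theorem 3.1 for mean estimation.

**Corollary 5.2.** *Let $Z$ have an unknown distribution in the unit ball of $\mathbb R^d$, and let $k>0$. One can sample exactly from $\mathcal N(\mathbb E[Z],I/k)$ using $O(k+\sqrt{kd})$ copies of $Z$ in expectation.*

**Proof.** Use artificial inputs $x\sim\mathcal N(0,I)$, and answer a query at $x$ by $y=\|Z\|\operatorname{sign}(x^\top Z)$ with a fresh $Z$. For $z=\sqrt{\pi k/2}\,x$ we have $\mathbb E[zy]=\sqrt k\,\mathbb E[Z]$. Apply Theorem 3.1 with $b=4$ and $r\equiv\pi k/2$. ∎

The next result places no restriction on the size of $w^*$.

**Theorem 5.3.** *Suppose that the labels at every $x$ satisfy $|y-x^\top w_0|\le1$ for some unknown $w_0\in\mathbb R^d$. There is an estimator with law $\mathcal N(w^*,\Sigma^{-1}/k)$ that uses $O(k+d^3\log(2d))$ labels in expectation.*

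**Proof.** Change coordinates so that $\Sigma=I$. Let $Q=q\,D_{\mathcal X}$ as in Section 5.2, and let $\delta=1/(4d^2)$. The sets $A_v=\{x:|x^\top v|>2\}$ have VC dimension $O(d)$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some set of $O(d^3\log(2d))$ points meets every $A_v$ with $Q(A_v)>\delta$.

Query these points and choose $\tilde w$ that fits all their labels to within $1$. Such a vector exists, since $w_0$ is one. For $v=w_0-\tilde w$, no queried point lies in $A_v$, so $Q(A_v)\le\delta$ always. Consequently

$$\|v\|^2=\mathbb E[(x^\top v)^2]\le4+\|v\|^2\,\mathbb E\big[\|x\|^2\mathbf 1_{A_v}\big]\le4+2d\delta\|v\|^2,$$

which gives $\|v\|\le3$.

Condition on $\tilde w$. Write $y-x^\top\tilde w=\bar y+e$, where $\bar y$ is the left side clipped to $[-3,3]$. Then $e=0$ outside $A_v$ and $|e|\le3\|x\|$. With $Z=xe/q(x)$,

$$w^*=\tilde w+\mathbb E[x\bar y]+\mathbb E_Q[Z],\qquad\|Z\|\le6d,\qquad p:=\Pr\nolimits_Q(Z\ne0)\le\delta .$$

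Theorem 3.1 gives a sample from $\mathcal N(\mathbb E[x\bar y],I/(2k))$ with $O(k+d)$ expected labels.

For the last term, flip a coin of probability $p/(2\delta)$ with the linear factory. On heads, draw examples from $Q$ until $Z\ne0$ and return $2\delta Z$. On tails, return $0$. The returned vector has mean $\mathbb E_Q[Z]$, norm at most $3/d$, and expected cost $O(1/\delta)=O(d^2)$. By Corollary 5.2 and Wald's identity, a sample from $\mathcal N(\mathbb E_Q[Z],I/(2k))$ costs

$$O\big(d^2\,(k/d^2+\sqrt{k/d})\big)=O(k+d^3)$$

expected labels. Adding the two independent samples to $\tilde w$ gives $\mathcal N(w^*,I/k)$, whatever the value of $\tilde w$. ∎

**Theorem 5.4.** *For every input distribution and $k>0$, there is an estimator that uses almost surely finitely many labels and has law $\mathcal N(w^*,\Sigma^{-1}/k)$ for every response model with $\mathbb E[y^2]\le1$.*

**Proof.** Let $\Sigma=I$, fix a coordinate $i$, and put $W=x_iy$. Then $\mathbb E[W]=w_i^*$ and $\mathbb E|W|\le1$. By the Cauchy–Schwarz and Markov inequalities,

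$$\big(\mathbb E[|W|\mathbf 1_{\{|W|>s\}}]\big)^2\le\mathbb E\big[x_i^2\mathbf 1_{\{|W|>s\}}\big]\le\mathbb E\big[x_i^2\mathbf 1_{\{x_i^2>\sqrt s\}}\big]+s^{-1/2}.$$

The right side depends only on $D_{\mathcal X}$ and tends to zero. So we can fix thresholds $0=s_0<s_1<\cdots$, tending to infinity, such that for all response models in the class,

$$m_j:=\mathbb E\big[W\mathbf 1_{\{s_j<W\le s_{j+1}\}}\big]\le2^{-j}.$$

One example yields a coin of probability $m_j/s_{j+1}$. The linear factory, or thinning, turns it into a coin of probability $2^{j-1}m_j\le\frac12$. Choosing $j\ge0$ with probability $2^{-j-1}$ gives a coin of probability $\mathbb E[W_+]/4$. Subtracting the analogous coin for $-W$ gives a label in $\{-1,0,1\}$ with mean $w_i^*/4$.

Now apply Theorem 3.1 with the input $i$ uniform on $\{1,\dots,d\}$, these labels, and $z(i)=4d\sqrt k\,e_i$. Then $\theta=\sqrt k\,w^*$, so $g/\sqrt k$ has the required law. ∎

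## 6 Conclusions

For every input distribution and every bounded response model, a random design yields an estimator that is exactly Gaussian around the optimum. When $k\gg d$, it uses $(1+o(1))k$ labels, matching the Gaussian linear model to first order. For general target covariances, the cost is determined by the two quantities $\Gamma$ and $M$.

Three questions remain open. First, what is the true order of the overhead $\mathbb E[N]-k$? We bound it by $O(k^{2/3}d^{1/3})$. Second, when only the residuals are bounded, can the term $d^3\log(2d)$ in Theorem 5.3 be reduced to $O(d)$? Third, when $\Sigma$ is unknown but well conditioned and the leverage scores are $O(d)$, do $O(k+d^2)$ examples suffice? Theorem 4.3 shows that the quadratic term would be necessary.
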